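# Staircase Policies for Chance-Constrained Markov Decision Processes: An Approximation Scheme with Unconditionally Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Chance-Constrained Markov Decision Process (CCMDP), the probability of failing within the next $T$ steps must be at most $\alpha$ at every moment. Each decision therefore affects $T$ overlapping constraints, and dynamic programming with one budget per constraint is exponential in $T$. We prove that $O(1/\varepsilon)$ budgets suffice when the risk may rise to $(1+\varepsilon)\alpha$. No reward is lost, and the number of budgets is independent of $T$, $\alpha$ and the model. For finite CCMDPs of size $N$, this gives a Bellman equation and an algorithm running in time $\mathrm{poly}(N)(3T)^{O(1/\varepsilon)}$. We then prove, without any complexity assumption, that every deterministic algorithm needs time $N^{\Omega(1/\varepsilon)}$. The computed policies use $O(\varepsilon^{-1}\log T)$ bits of memory and $O(1/\varepsilon)$ actions per decision, and both orders are optimal. When transitions are atomless, the same memory and two actions per decision suffice.

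## 1 Introduction

An autonomous system that runs indefinitely under unbounded noise usually cannot be kept safe forever. It can instead be required to keep its near future safe with high probability, whatever has happened so far. Shen et al. [1] formulated safe reinforcement learning in this way. They sought a Bellman equation, the form of an optimal policy, and a tractable conservative approximation. The obstacle to all three is that an action taken now changes the risk of every window opened during the last $T$ steps.

**Related work.** A single joint chance constraint imposed at the initial time reduces to a classical constrained MDP [2, 3, 4]. Constraints imposed after every history go back to Haviv [5]. A standard technique adds one remaining budget per constraint to the state [6, 7, 8], which gives polynomial-time bicriteria algorithms for a fixed number of constraints [9].

The closest result is due to Gan and Mandal [10]. They bound an expected *discounted* cost after every history, give a polynomial-time bicriteria algorithm, and show that the stationary version is NP-hard. A discounted cost obeys a scalar recursion, so one budget suffices there. A moving window obeys a recursion of dimension $T$.

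The moving-window constraint is also expressible in global window PCTL. Bordais et al. [11] give an exponential-space procedure for a single window and prove undecidability for their general logic. We know of no earlier approximation scheme for CCMDPs that is polynomial in $T$.

Shen et al. [1] state that a stationary *flipping-based* policy, which randomizes between two actions, is optimal. Theorem 7 shows that this fails in general, and Theorem 3 gives a version that holds. We use no result of [1].

**Contributions.** We show that the safety of any policy has a certificate that is a step function with $O(1/\varepsilon)$ steps (Theorem 1). Storing it as memory gives *staircase policies*, which match the reward of every safe policy on arbitrary Borel spaces (Theorem 2). For finite CCMDPs we determine the worst-case cost of attaining the optimal reward at risk $(1+\varepsilon)\alpha$.

| Resource | Sufficient (Theorem 4) | Necessary |
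|---|---|---|
| Running time | $N^{O(1/\varepsilon)}$ | $N^{\Omega(1/\varepsilon)}$ (Theorem 5) |
| Memory states | $(3T)^{O(1/\varepsilon)}$ | $T^{\Omega(1/\varepsilon)}$ (Theorem 6) |
| Actions per decision | $O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ (Theorem 7) |

## 2 Preliminaries: Markov Decision Process

An MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$, a bounded measurable reward $r$, an initial law $\mu_0$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ draws $a_k$ from a kernel given the history $h_k=(s_0,a_0,\dots,s_k)$. Its value is $V^\pi=\mathbb E\sum_k\gamma^kr(s_k,a_k)$.

A *finite-memory policy* has a finite memory set and draws
$$z_0\sim\iota(\cdot|s_0),\qquad a_k\sim\kappa(\cdot|s_k,z_k),\qquad z_{k+1}\sim u(\cdot|s_k,z_k,a_k,s_{k+1}).$$
We identify it with the policy that induces the same law of states and actions. We write $\xi_k=(s_k,z_k)$ and $[T]=\{1,\dots,T\}$.

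## 3 Staircase Policy with Chance Constraints

Let $\mathbb S\subseteq\mathcal S$ be a measurable safe set, let $\alpha\in(0,1)$, and put $\tau_k=\inf\{i\ge1:s_{k+i}\notin\mathbb S\}$. A policy is *$\alpha$-safe* if
$$\Pr(\tau_k\le T\mid h_k)\le\alpha\quad\text{a.s. on }\{s_k\in\mathbb S\},\qquad k=0,1,2,\dots\tag{1}$$
The problem is
$$V^\star_\alpha=\sup\{V^\pi:\pi\text{ is }\alpha\text{-safe}\},\tag{CCRL}$$
with $\sup\emptyset=-\infty$. A stationary policy that meets the constraint from every safe state, as in [1], is $\alpha$-safe. Our benchmark thus includes all such policies.

Fix $\varepsilon\in(0,1]$ and set
$$L=\lceil4/\varepsilon\rceil+1,\qquad m=2L+1\le13/\varepsilon,\qquad\delta=\frac{\alpha}{(L-1)T}.$$

A *staircase* is a nondecreasing function $b:[T]\to[0,(L+2)T\delta]$ with at most $m$ distinct values. We read $b(i)$ as a budget for failing within $i$ steps, and put $b(0)=0$. Arriving at a state $s'$ with a new staircase $b'$ charges that budget
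$$c_i(s',b')=\begin{cases}1,&s'\notin\mathbb S,\\ b'(i-1),&s'\in\mathbb S.\end{cases}$$

**Theorem 1.** *For every $\alpha$-safe policy there are staircases $b_k$, each a measurable function of $h_k$, such that a.s. on $\{s_k\in\mathbb S\}$,*
$$\mathbb E[c_i(s_{k+1},b_{k+1})\mid h_k]\le b_k(i)\qquad\text{for all }i\in[T].\tag{2}$$

Rounding the true risk curve to $m$ steps at every time would accumulate $T$ errors. The proof avoids this by measuring time in accumulated failure probability. It records a deadline whenever this clock advances by $\alpha/L$, and thins the recorded deadlines whenever it advances by $\alpha$. The clock itself serves as a potential that pays for the thinning. Appendix B gives the details.

Let $Z$ be the set of staircases with values in $\delta\mathbb Z$. Choosing $m$ right endpoints and $m$ nondecreasing values gives
$$|Z|\le T^m\binom{(L+2)T+m}{m}\le T^m\big(e(T+1)\big)^m\le(3T)^{2m}.\tag{3}$$

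**Definition 1.** A *staircase policy* is a finite-memory policy with memory set $Z$ such that, for every $k$, a.s. on $\{s_k\in\mathbb S\}$,
$$\mathbb E[c_i(\xi_{k+1})\mid\xi_k]\le z_k(i)+\delta\qquad\text{for all }i\in[T].\tag{4}$$

Condition (4) involves only one transition. Since $c_i$ is nondecreasing in $i$, it suffices to check it at the right endpoint of each step of $z_k$. It therefore consists of at most $m$ linear inequalities.

**Theorem 2.** *Every staircase policy is $(1+\varepsilon)\alpha$-safe. For every $\alpha$-safe policy, some staircase policy has the same discounted state–action occupation measure, and hence the same value.*

Appendix C contains the proof. No continuity, compactness or strict feasibility is needed. Replacing $\alpha$ by $\alpha/(1+\varepsilon)$ gives a conservative approximation: the resulting policies satisfy (1) exactly and match every $\alpha/(1+\varepsilon)$-safe policy.

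With continuous noise, a coin flip is enough once this memory is present.

**Theorem 3.** *Suppose every $P(\cdot|s,a)$ is atomless. For every $\alpha$-safe policy $\pi$ there is a staircase policy with value at least $V^\pi$, deterministic $\iota$ and $u$, and at most two actions in the support of each $\kappa(\cdot|s,z)$.*

The proof, in Appendix D, decomposes each decision into safe coins and lets the transition noise select the next staircase.

## 4 Implementation of Staircase Policy

From now on $\mathcal S$ and $\mathcal A$ are finite and the data are rational. Let $N$ be the bit length of the instance, with $T$ written in unary.

### 4.1 Bellman Equation

A *move* is a pair $(a,\varphi)$ of an action and a memory update $\varphi:\mathcal S\to Z$. A distribution over moves is *admissible* at $(s,z)$ if $s\notin\mathbb S$ or if it satisfies (4).

Call a subset of $\mathcal S\times Z$ *closed* if each of its points has an admissible distribution that keeps the next pair in the subset. Unions of closed sets are closed, so there is a largest closed set $X$. Let $\mathcal M(s,z)$ be the set of admissible distributions that keep the next pair in $X$. The Bellman equation on $X$ is
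$$W(s,z)=\max_{\mu\in\mathcal M(s,z)}\ \mathbb E_{(a,\varphi)\sim\mu,\ s'\sim P(\cdot|s,a)}\big[r(s,a)+\gamma W(s',\varphi(s'))\big].\tag{BE}$$

### 4.2 Algorithm

Consider the following linear program in nonnegative variables $\nu(\xi)$, $x(\xi,a)$ and $y(\xi,a,\xi')$, where $\xi=(s,z)$ and $\xi'=(s',z')$:
$$\begin{aligned}\max\ &\textstyle\sum_{\xi,a}x(\xi,a)\,r(s,a)\\
\text{s.t. }&\textstyle\sum_z\nu(s,z)=\mu_0(s),\qquad\sum_{z'}y(\xi,a,\xi')=P(s'|s,a)\,x(\xi,a),\\
&\textstyle\sum_ax(\xi',a)=\nu(\xi')+\gamma\sum_{\xi,a}y(\xi,a,\xi'),\\
&\textstyle\sum_{a,\xi'}y(\xi,a,\xi')\,\big(c_i(\xi')-z(i)-\delta\big)\le0\qquad(\xi\in\mathbb S\times Z,\ i\in[T]).\end{aligned}\tag{LP}$$

**Algorithm 1** (computing a staircase policy)

1. Solve (LP). If it is infeasible, report that no $\alpha$-safe policy exists.
2. Normalize $\nu,x,y$ to obtain $\iota,\kappa,u$.
3. At each visited pair, reduce the decision to at most $m+1$ moves, as in Appendix E.

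**Theorem 4.** *Equation (BE) has a unique solution. The best value of a staircase policy is $V^{\rm st}=\mathbb E_{s\sim\mu_0}\sup_{z:(s,z)\in X}W(s,z)$, and*
$$V^\star_\alpha\le V^{\rm st}\le V^\star_{(1+\varepsilon)\alpha}.$$
*Algorithm 1 runs in time $\mathrm{poly}(N)(3T)^{O(1/\varepsilon)}$. It either correctly reports infeasibility or returns a $(1+\varepsilon)\alpha$-safe policy of value $V^{\rm st}$. That policy has at most $(3T)^{2m}$ memory states and uses at most $m+1$ actions per decision.*

The proof is in Appendix E.

## 5 Lower Bounds

### 5.1 Running Time

For fixed $\alpha$ and $\varepsilon$, let $\mathsf{GAP}(\alpha,\varepsilon)$ be the problem of distinguishing instances that have an $\alpha$-safe policy from instances that have no $(1+\varepsilon)\alpha$-safe policy. Algorithm 1 solves it in time $N^{O(1/\varepsilon)}$.

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all rational $\alpha\in(0,1/2]$ and $\varepsilon\in(0,\varepsilon_0]$, no deterministic algorithm solves $\mathsf{GAP}(\alpha,\varepsilon)$ in time $O(N^{c/\varepsilon})$.*

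The model is the multitape Turing machine. Any polynomially equivalent model changes only the constants. In particular, no deterministic scheme runs in time $f(\varepsilon)N^{o(1/\varepsilon)}$, for any $f$.

The proof turns the chance constraint into a storage device. The timing of one risky step encodes a number, and (1) forces the agent to repeat that number one window later. A window holds $\Theta(1/\varepsilon)$ numbers. The slack $\varepsilon$ lets the agent alter a small constant fraction of them per window, so we protect them with an error-correcting code. See Appendix F.

**Remark 1.** The bound also applies to approximating the value of feasible instances. Add an initial choice between entering the instance, for reward $1$, and stopping safely, with all other rewards zero. The two cases become $V^\star_\alpha=1$ and $V^\star_{(1+\varepsilon)\alpha}=0$.

### 5.2 Memory and Randomization

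**Theorem 6.** *Let $c,\alpha,\varepsilon$ be as in Theorem 5. For infinitely many $T$ there is a CCMDP with at most $T^4$ states that has an $\alpha$-safe policy, and in which every $(1+\varepsilon)\alpha$-safe finite-memory policy has at least $T^{c/\varepsilon}$ memory states.*

**Theorem 7.** *For $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$ there is a finite CCMDP with a stationary optimal policy, in which every $(1+\varepsilon)\alpha$-safe policy of value at least $V^\star_\alpha$ uses at least $1/(17\varepsilon)-1$ actions in one decision.*

The proofs are in Appendices G and H.

**Remark 2.** For $\varepsilon<1/51$, Theorem 7 contradicts the two-action conclusion of [1, Theorem 2], with the constraint read statewise. That conclusion rests on changing a policy at one state, which can violate the constraints at earlier states. Under (4) the analogous change is valid, because $z$ records those earlier obligations.

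## 6 Conclusions

The $T$ overlapping constraints of a CCMDP can be summarized by $O(1/\varepsilon)$ budgets, at the price of a factor $1+\varepsilon$ in risk. This yields a Bellman equation and a polynomial-time approximation scheme. Its time exponent, memory length and number of actions are each optimal up to a constant factor.

# Appendix

## A Limitations

Algorithm 1 needs a known finite model, and it is polynomial in $T$ rather than in $\log T$. Theorems 1–3 are existence results on general spaces. Theorem 5 concerns deterministic algorithms and worst-case instances. Constants have not been optimized.

## B Proof of Theorem 1

Let $F_k(i)=\Pr(\tau_k\le i\mid h_k)$ and $q_k=F_k(1)$. Choose versions that are nondecreasing in $i$ and satisfy $F_k(T)\le\alpha$ on $\{s_k\in\mathbb S\}$. Write $I_{k+1}=\mathbf 1\{s_{k+1}\in\mathbb S\}$. Then
$$F_k(i)=q_k+\mathbb E[I_{k+1}F_{k+1}(i-1)\mid h_k].\tag{5}$$
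At unsafe states put $b_k=0$. Let $\eta=\alpha/L$.

**Clock and deadlines.** At each safe time we keep a clock $\Lambda_k\in[0,\alpha)$ and a set $E_k\subseteq[T-1]$. If $k=0$ or $s_{k-1}\notin\mathbb S$, they are $0$ and $\emptyset$.

Let $\lambda_k=\Lambda_k\bmod\eta$. Call $k$ a *tick* if $\lambda_k+q_k\ge\eta$, and a *wrap* if $\Lambda_k+q_k\ge\alpha$. Both events are determined by $h_k$. Let $\chi_k$ be the indicator of a wrap. Put $D_k=E_k\cup\{T\}$ at a tick and $D_k=E_k$ otherwise.

If $s_{k+1}\in\mathbb S$, set
$$\Lambda_{k+1}=\Lambda_k+q_k-\alpha\chi_k,\qquad E'=\{d-1:d\in D_k,\ d\ge2\}.$$
Since $q_k\le\alpha$, the clock stays in $[0,\alpha)$. If $k$ is not a wrap, let $E_{k+1}=E'$.

At a wrap we thin $E'$, in the manner of streaming quantile summaries [12]. For each of the $L$ intervals $[0,\eta],(\eta,2\eta],\dots,(\alpha-\eta,\alpha]$, keep the largest $d\in E'$, if any, for which $F_{k+1}(d)$ lies in that interval. The kept elements form $E_{k+1}$. In both cases,
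$$\text{each }d\in E'\text{ has some }d'\in E_{k+1}\text{ with }d'\ge d\text{ and }F_{k+1}(d')\le F_{k+1}(d)+\eta\chi_k.\tag{6}$$

We have $|E_k|\le L+\lfloor\Lambda_k/\eta\rfloor$. This holds initially and after a wrap. At other times the set grows only at a tick, by at most one, and the floor then grows by at least one. Hence $|D_k|\le2L$.

**The staircases.** Define
$$\beta_k=\alpha+\eta-\lambda_k,\qquad G_k(i)=\min\big(\{\beta_k\}\cup\{F_k(d):d\in D_k,\ d\ge i\}\big),\qquad b_k(i)=\frac{L\,G_k(i)+\Lambda_k}{L-1}.$$
The function $b_k$ is nondecreasing and takes at most $2L+1$ values. It is at most $(L(\alpha+\eta)+\alpha)/(L-1)=(L+2)T\delta$. So it is a staircase.

**Verification.** Since $\beta_k>\alpha$, we have $b_k(1)\ge G_k(1)\ge q_k$, which is (2) for $i=1$. For $i\ge2$ we claim
$$q_k+\mathbb E[I_{k+1}G_{k+1}(i-1)\mid h_k]\le G_k(i)+\eta\chi_k.\tag{7}$$

Suppose some $d\in D_k$ satisfies $d\ge i$, and take the least one. Then $G_k(i)=F_k(d)$ and $d-1\in E'$. When $s_{k+1}$ is safe, (6) gives $G_{k+1}(i-1)\le F_{k+1}(d-1)+\eta\chi_k$. Now (5) gives (7).

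Otherwise $T\notin D_k$, so $k$ is not a tick and $G_k(i)=\beta_k$. When $s_{k+1}$ is safe, $\lambda_{k+1}=\lambda_k+q_k$, so $G_{k+1}(i-1)\le\beta_k-q_k$. This bound is nonnegative, and (7) follows again.

Finally, (7) and $L\eta=\alpha$ give
$$\mathbb E[I_{k+1}b_{k+1}(i-1)\mid h_k]\le\frac{L\,(G_k(i)+\eta\chi_k-q_k)+\Lambda_k+q_k-\alpha\chi_k}{L-1}=b_k(i)-q_k,$$
which is (2). ∎

The proof applies unchanged to any filtration to which the states are adapted and for which (1) holds.

## C Proof of Theorem 2

**Safety.** For a staircase policy let $\mathcal G_k=\sigma(h_k,z_0,\dots,z_k)$. We show by induction on $i$, simultaneously for all $k$, that
$$\Pr(\tau_k\le i\mid\mathcal G_k)\le z_k(i)+i\delta\qquad\text{a.s. on }\{s_k\in\mathbb S\}.$$
The case $i=0$ is trivial. By the induction hypothesis, the left side is at most $\mathbb E[c_i(\xi_{k+1})\mid\mathcal G_k]+(i-1)\delta$. The Markov property and (4) complete the step. For $i=T$ the bound is at most
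$$(L+3)T\delta=\Big(1+\frac4{L-1}\Big)\alpha\le(1+\varepsilon)\alpha.$$
Averaging given $h_k$ proves safety.

**Matching a policy.** Given an $\alpha$-safe $\pi$, take $b_k$ from Theorem 1 and put $z_k=\delta\lceil b_k/\delta\rceil\in Z$. By (2),
$$\mathbb E[c_i(\xi_{k+1})\mid h_k]\le z_k(i)+\delta\qquad\text{a.s. on }\{s_k\in\mathbb S\}.\tag{8}$$

We apply the standard occupation-measure argument [2]. Let $\nu$ be the law of $\xi_0$, and let
$$\rho=(1-\gamma)\sum_k\gamma^k\,\mathrm{Law}(\xi_k,a_k,\xi_{k+1}).$$
Since $z_k$ is a function of $h_k$, this measure disintegrates as
$$\rho_0(d\xi)\,\kappa(da|\xi)\,P(ds'|s,a)\,u(z'|\xi,a,s').$$
Use $\kappa$, $u$ and the conditional law $\iota$ of $z_0$ given $s_0$ as a finite-memory policy. Let $K$ be its transition kernel on $\mathcal S\times Z$.

The definition of $\rho$ gives $\rho_0=(1-\gamma)\nu+\gamma\rho_0K$. Iterating yields $\rho_0=(1-\gamma)\sum_k\gamma^k\nu K^k$. So the new policy has the same occupation measure as $\pi$.

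By (8), $\int\mathbf 1_B(\xi)\,(c_i(\xi')-z(i)-\delta)\,d\rho\le0$ for every measurable $B\subseteq\mathbb S\times Z$. Hence (4) holds at $\rho_0$-almost every safe pair. Since $\nu K^k\ll\rho_0$, it holds a.s. at every time. ∎

## D Proof of Theorem 3

We use three published facts about standard Borel spaces.

- **Selection [13].** If a Borel set $B$ and a probability kernel $\rho$ satisfy $\rho(B_\xi|\xi)>0$ for every $\xi$, then some Borel map selects a point of each section $B_\xi$.
- **Purification [14].** Let $p$ be an atomless probability measure, $Z$ a finite set, $f(s',z')$ a bounded measurable function into a Euclidean space, and $u(z'|s')$ a kernel. Then some measurable $\varphi$ satisfies $\int f(s',\varphi(s'))\,dp=\int\sum_{z'}u(z'|s')f(s',z')\,dp$.
- **Measurable choice [15].** Suppose $p$ and a target vector depend measurably on a parameter, and each target equals $\int f(s',\varphi(s'))\,dp$ for some measurable $\varphi$. Then $\varphi$ can be chosen jointly measurable in the parameter and $s'$.

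**Step 1: safe coins.** A coin $\theta=(a,a',w)$ plays $a$ with probability $w$ and $a'$ otherwise. At a history $h_k$ ending in $\mathbb S$, put
$$p=\pi(\cdot|h_k),\qquad g(a)=\Pr(\tau_k\le T\mid h_k,a_k=a)-\alpha,\qquad U=\int g^+dp,\qquad U'=\int g^-dp.$$
Almost surely $U\le U'$. If $0<U\le U'$, we use the two-point decomposition familiar from Skorokhod embedding. Draw $\theta_k$ from the sum of the following two measures.

- The pair $(a,a')$ has density $(g(a)-g(a'))/U'$ with respect to $p\otimes p$ on $\{g>0\}\times\{g\le0\}$, and $w=-g(a')/(g(a)-g(a'))$.
- The coin is $(a',a',1)$, where $a'$ has the measure $(1-U/U')p$ restricted to $\{g\le0\}$.

Integrating shows that the played action has law $p$, so the total mass is one. At all other histories use $(a,a,1)$ with $a\sim\pi(\cdot|h_k)$. At safe states, almost every coin satisfies $wg(a)+(1-w)g(a')\le0$.

Draw $\theta_k$ given $h_k$ independently of earlier coins, and let $\omega_k=(h_k,\theta_0,\dots,\theta_k)$. States and actions still have their law under $\pi$, and (1) holds given $\omega_k$. Appendix B and rounding therefore provide $z_k(\omega_k)\in Z$ satisfying (8) given $\omega_k$.

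**Step 2: one coin per pair.** Each extended history $\omega$ determines a pair $\xi(\omega)$, a coin with expected reward $r(\omega)$, a memory update kernel $u_\omega(z'|a,s')$, and the law $K_\omega$ of the next pair.

Disintegrate $(1-\gamma)\sum_k\gamma^k\mathrm{Law}(\omega_k)$ as $\rho_0(d\xi)\rho(d\omega|\xi)$. Let $\bar r(\xi)$ and $K(\cdot|\xi)$ be the averages of $r(\omega)$ and $K_\omega$ under $\rho(\cdot|\xi)$. As in Appendix C, $\rho_0=(1-\gamma)\nu+\gamma\rho_0K$. The bounded function $W=\sum_j\gamma^jK^j\bar r$ therefore satisfies
$$W=\bar r+\gamma KW,\qquad\int W\,d\nu=V^\pi.$$

Call $\omega$ *valid* for $\xi=(s,z)$ if $\xi(\omega)=\xi$ and, when $s$ is safe, $K_\omega$ satisfies (4). The set $X_0$ of pairs for which $\rho(\cdot|\xi)$-almost every $\omega$ is valid has full $\rho_0$-measure. Since $\rho_0K\ll\rho_0$, so do the sets $X_{j+1}=\{\xi\in X_j:K(X_j|\xi)=1\}$. Their intersection $X_\infty$ satisfies $\nu(X_\infty)=1$ and $K(X_\infty|\xi)=1$ for all $\xi\in X_\infty$.

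For $\xi\in X_\infty$, the valid $\omega$ with
$$K_\omega(X_\infty)=1\qquad\text{and}\qquad r(\omega)+\gamma K_\omega W\ge W(\xi)\tag{9}$$
have positive $\rho(\cdot|\xi)$-measure, because the inequality is an equality on average. Select one such $\omega(\xi)$ measurably, and play its coin at $\xi$.

**Step 3: deterministic memory.** For each $(\xi,a)$, purify $u_{\omega(\xi)}$ with respect to $P(\cdot|s,a)$ and $f=(c_1,\dots,c_T,W,\mathbf 1_{X_\infty})$. Choose the resulting updates jointly measurably. This preserves (4) and (9). Outside $X_\infty$, use a fixed action and a fixed update.

Iterating (9) shows that the value from any $\xi\in X_\infty$ is at least $W(\xi)$. Choose $z_0$ to maximize $W(s_0,z)$ subject to $(s_0,z)\in X_\infty$. The value is then at least $\int W\,d\nu=V^\pi$. ∎

## E Proof of Theorem 4

**Bellman equation.** Each $\mathcal M(s,z)$ is a nonempty polytope. Taking its vertices as actions gives a finite discounted MDP on $X$, whose optimality equation is (BE). So the solution is unique and is attained by a stationary policy.

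A distribution over moves defines $\kappa$ and $u$ by conditioning on the action. Conversely, given $\xi$ and $a$, sample all the laws $u(\cdot|\xi,a,s')$ from one uniform variable by inverse distribution functions. This writes any decision as a distribution over at most $|\mathcal A||\mathcal S||Z|$ moves.

The pairs visited by a staircase policy form a closed set, so they lie in $X$. Staircase policies thus correspond to stationary policies of the MDP on $X$, started in $X$. This gives the formula for $V^{\rm st}$, and Theorem 2 gives the two inequalities.

**Linear program.** The initial law and expected discounted visit counts of a staircase policy are feasible for (LP). By Theorem 2, a report of infeasibility is therefore correct.

Conversely, normalize a feasible solution, choosing arbitrarily where a denominator vanishes. Let $K$ be the resulting kernel. The vector $\bar x(\xi)=\sum_ax(\xi,a)$ satisfies $\bar x=\nu+\gamma\bar xK$, so it is the policy's discounted visit count. The policy visits exactly the pairs with $\bar x>0$, where the last constraint of (LP) is (4). Its value equals the objective. Hence the optimum of (LP) is $V^{\rm st}$.

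**Few actions.** Compute the value function $W'$ of this policy by solving a linear system. At each visited pair, decompose its decision into moves as above. Over admissible distributions on those moves, maximize the right side of (BE) with $W'$ in place of $W$.

Apart from nonnegativity, this program has one equality and at most $m$ inequalities. An optimal vertex therefore uses at most $m+1$ moves. The new policy stays within the previously visited set and satisfies (4). Its one-step lookahead value is at least $W'$, so by iteration its value is no smaller.

All these computations take time polynomial in $N$, $L$ and $|Z|$. Bound (3) completes the proof. ∎

## F Proof of Theorem 5

Deriving polynomial time bounds from games with logarithmic memory follows Adachi, Iwata and Kasai [16]. Testing a random linear combination of encoded columns is a standard device in proof systems, as in [17].

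Fix $\alpha$ and $\varepsilon\le10^{-8}$, and let $d=\lfloor10^{-6}/\varepsilon\rfloor$. Constants hidden by $O(\cdot)$ below may depend on $\alpha$ and $\varepsilon$.

### F.1 Memory games

A *memory game* has a memory $w\in\mathbb F_2^{d\times\ell}$, initially zero, and a finite node set $\mathcal V$ with distinct starting and losing nodes. Each node $v$ has a memory address and a flag $f(v)\in\{0,1\}$. A round at $v$ proceeds as follows.

1. The addressed bit $o$ is read, and $f(v)$ is added to that memory cell.
2. Eve chooses a bit $e$, and then Adam chooses a bit $e'$.
3. The game moves to a node $\Delta(v,o,e,e')$.

Eve wins if the losing node is never reached. There are finitely many configurations, so either Eve has a winning strategy or Adam has a strategy that forces the losing node.

Fix a binary linear code of length $5d$, dimension $d$ and minimum distance greater than $d$. One exists: a random generator matrix maps some nonzero message to weight at most $d$ with probability at most $2^{d+5dH(1/5)-5d}<1$, where $H(1/5)<0.73$ is the binary entropy.

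Let $\mathrm{Enc}(w)\in\mathbb F_2^{5d\times\ell}$ encode each column of $w$. Write $\mathrm{dist}$ for the number of rows in which two matrices differ. Put $n=2^\ell$, and identify rows with numbers in $\{0,\dots,n-1\}$.

### F.2 The CCMDP of a game

Set
$$J=10d,\qquad M=2J-1,\qquad T=3nJ-2n.$$
Let $\psi(j)=1-(1-q)^j$, where $q\in(0,1)$ is a fixed rational with $\alpha/(1+\varepsilon)\le\psi(M)\le\alpha$.

There is one unsafe state, which is absorbing. There is also a *trap*, a safe state from which failure at the next step is certain. Time is divided into *blocks* of $3n$ steps and *sweeps* of $J$ blocks. Sweep $t$ simulates round $t$, at the current node $v$.

**Reading and writing.** The agent names the $5d$ rows of a matrix $R_t$, one at the first step of each pair of blocks. In sweep $0$ its choices are ignored and $R_0=0$. Define
$$Y_{-1}=0,\qquad Y_t=R_t+f(v)\,\mathrm{Enc}(\mathbf 1_v),$$
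where $\mathbf 1_v$ has a single one, at the address of $v$.

**Risky steps.** If the current rows of $R_t$ and $Y_t$ are $x$ and $y$, the two blocks of the pair receive offsets $(x,y)$ and $(n-1-x,\,n-1-y)$. Number all blocks from $0$. Block $j$, with offsets $(x_j,y_j)$, has two *risky steps*
$$k^{\rm r}_j=3nj+x_j,\qquad k^{\rm w}_j=3nj+2n+y_j.$$
At a risky step the next state is unsafe with probability $q$. Outside the trap, no other step can fail.

**Checks.** The first transition of a sweep draws a uniform $\zeta\in\mathbb F_2^\ell$. During the sweep, the state accumulates two vectors in $\mathbb F_2^{5d}$, namely $R_t\zeta$ and the addressed column of $R_t$.

At the last step the agent chooses $e$, and the transition draws a uniform bit $e'$. If both vectors are codewords, the second is decoded to obtain $o$, and the next node is $\Delta(v,o,e,e')$. If a check fails or that node is losing, the process enters the trap instead of starting the next sweep. Actions at all remaining steps are ignored.

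The state stores the node, the position in the sweep, $\zeta$, the current row, the two vectors and a flag for sweep $0$. There are $O(|\mathcal V|n^3)$ states and $n$ actions. The transition table can be built in time $O((|\mathcal V|n)^{c_1})$ for an absolute constant $c_1$.

**Windows.** The risky steps occur in the order $k^{\rm r}_0<k^{\rm w}_0<k^{\rm r}_1<\cdots$, and
$$\begin{aligned}k^{\rm r}_{j+J}-k^{\rm w}_j&=T+x_{j+J}-y_j,\\ k^{\rm w}_{j+J-1}-k^{\rm r}_j&=T+n+y_{j+J-1}-x_j>T,\\ k^{\rm w}_{j+J-1}-k^{\rm w}_j&=T-n+y_{j+J-1}-y_j<T.\end{aligned}\tag{10}$$
The first two lines compare risky steps that are $M$ places apart in this order. The third compares steps that are $M-1$ places apart.

Given a policy, let $\widetilde\Pr$ and $\widetilde{\mathbb E}$ refer to running it with risky steps that never fail. A failure-free history containing $j$ risky steps has true probability $(1-q)^j$ times its $\widetilde\Pr$-probability. Let $\#_k$ count the risky steps among $k,\dots,k+T-1$. For a policy that avoids the trap, it follows that
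$$\Pr(\tau_k\le T\mid h_k)=\widetilde{\mathbb E}[\psi(\#_k)\mid h_k]\tag{11}$$
at every failure-free history of positive probability.

### F.3 Correctness

**Proposition 1.** *If Eve has a winning strategy, there is an $\alpha$-safe policy.*

*Proof.* Choose $R_t=Y_{t-1}$, and choose $e$ by Eve's strategy. Inductively $R_t=\mathrm{Enc}(w_t)$, where $w_t$ is the memory before round $t$. All checks pass and the trap is avoided. Also $x_{j+J}=y_j$ for all $j$, so (10) gives $\#_k\le M$. By (11), the risk is at most $\psi(M)\le\alpha$. ∎

**Proposition 2.** *Fix a $(1+\varepsilon)\alpha$-safe policy and any strategy of Adam. There is an infinite play consistent with that strategy that avoids the losing node. Moreover, if $w_t$ is its memory before round $t$, some history $h$ of positive probability ending at the start of sweep $t$ satisfies*
$$\widetilde\Pr\big(\mathrm{dist}(R_t,\mathrm{Enc}(w_t))<d/2\ \big|\ h\big)\ge7/8.$$

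*Proof.* Since $(1+\varepsilon)\alpha<1$, the policy avoids the trap.

*Few rows are altered.* By (10), the window starting at $k^{\rm w}_j$ always contains at least $M$ risky steps. It contains at least $M+1$ if $x_{j+J}<y_j$. Let $p$ be the $\widetilde\Pr$-probability of that event, given the history at the stopping time $k^{\rm w}_j$. Since
$$\psi(M+1)-\psi(M)=q(1-\psi(M))\ge q/2\ge\psi(M)/(2M),$$
equation (11) gives
$$\psi(M)\Big(1+\frac p{2M}\Big)\le(1+\varepsilon)\alpha\le(1+3\varepsilon)\psi(M).$$
Thus $p\le6M\varepsilon$.

Let $C_t=\mathrm{dist}(R_t,Y_{t-1})$, and let $\mathcal F_t$ be the history at the start of sweep $t$. A row that differs between $Y_t$ and $R_{t+1}$ has $x_{j+J}<y_j$ in exactly one of its two blocks. By the tower property,
$$\widetilde{\mathbb E}[C_{t+1}\mid\mathcal F_t]\le6JM\varepsilon\le1200d^2\varepsilon\le d/256.\tag{12}$$

*An invariant.* Call a positive-probability history $h$ at the start of sweep $t$ *good* for $(v,w)$ if its node is $v$ and
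$$\mathrm{dist}(Y_{t-1},\mathrm{Enc}(w))\le d/2,\qquad\widetilde{\mathbb E}[C_t\mid h]\le d/32.$$
The initial history is good for the initial configuration.

*Errors do not accumulate.* Let $h$ be good. Put $E=Y_{t-1}-\mathrm{Enc}(w)$, and let $D\le d/2$ be its number of nonzero rows. Because the checks pass almost surely,
$$E\zeta+(R_t-Y_{t-1})\zeta=R_t\zeta-\mathrm{Enc}(w)\zeta$$
is a codeword. Write $|\cdot|$ for Hamming weight. If this codeword is zero, then $C_t\ge|E\zeta|$. Otherwise its weight exceeds $d$, so $C_t>d-|E\zeta|\ge|E\zeta|$. Since $\zeta$ is uniform given $h$,
$$D/2=\widetilde{\mathbb E}\big[\,|E\zeta|\ \big|\ h\big]\le\widetilde{\mathbb E}[C_t\mid h]\le d/32.$$
Hence $D\le d/16$.

*Extending the play.* Given $h$, consider three events under $\widetilde\Pr$.

1. $C_t\le d/4$. By Markov's inequality, this has probability at least $7/8$.
2. $\widetilde{\mathbb E}[C_{t+1}\mid\mathcal F_{t+1}]\le d/32$. By (12) and Markov's inequality, this has probability at least $7/8$.
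3. The bit $e'$ is Adam's prescribed response to $e$. This has probability $1/2$.

On the first event, $\mathrm{dist}(R_t,\mathrm{Enc}(w))\le5d/16<d/2$. The addressed column of $R_t$ is a codeword, so it equals the corresponding column of $\mathrm{Enc}(w)$. The bit $o$ is therefore correct. For the updated memory $w'$, linearity gives $Y_t-\mathrm{Enc}(w')=R_t-\mathrm{Enc}(w)$.

The three events occur together with probability at least $1/4$. So $h$ extends to a history that is good for the next configuration of a play consistent with Adam's strategy. That configuration is not losing, since the trap is avoided. Induction gives the play, and the first event gives the stated probability bound. ∎

### F.4 Applying the time hierarchy theorem

Let $a=\lfloor(d-3)/8\rfloor\ge10^{-7}/\varepsilon$. By the time hierarchy theorem [18], some language $\mathcal L$ is decidable in time $O(\lambda^{2a})$ but not in time $O(\lambda^a)$, where $\lambda$ is the input length.

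A one-tape machine decides $\mathcal L$ in time $O(\lambda^{4a})$. Normalize it so that cell $0$ is a marker that is never visited, and so that on acceptance the head stays forever at cell $1$, in a fixed state over a fixed symbol. For $t,j\ge1$, entry $(t,j)$ of its computation table is a fixed function of the entries $(t-1,j-1)$, $(t-1,j)$ and $(t-1,j+1)$.

Put $\ell=\lceil\log_2\lambda\rceil$ and $B=(4a+1)\ell$. For large $\lambda$, the machine has finished by time $2^B-1$. We use the following game from [19].

Eve first claims that entry $(2^B-1,1)$ is the accepting entry. To defend a claim about $(t,j)$, she names three preceding entries, and loses unless they produce the claimed one. Adam selects one of them as the next claim. When $t=0$ or $j=0$, the claim is compared with the initial tape or the marker. The game then enters the losing node if the claim is false, and a harmless loop otherwise. By induction on $t$, Eve can defend a claim exactly when it is true.

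The two counters need $2B+1\le d\ell$ bits, which we store in the memory. Initialization, increments, decrements and zero tests are done bit by bit with $O(\ell)$ nodes. Comparison with the input uses $O(\lambda\ell)$ nodes. We obtain a memory game with $O(\lambda^2)$ nodes and $n\le2\lambda$. Its CCMDP has size and construction time $O(\lambda^{c_0})$ for an absolute constant $c_0\ge1$.

By Propositions 1 and 2, inputs in $\mathcal L$ yield an instance with an $\alpha$-safe policy, and other inputs yield one with no $(1+\varepsilon)\alpha$-safe policy. Take $c=10^{-7}/c_0$ and $\varepsilon_0=\min(c,10^{-8})$. An $O(N^{c/\varepsilon})$ algorithm for $\mathsf{GAP}(\alpha,\varepsilon)$ would decide $\mathcal L$ in time $O(\lambda^{c_0}+\lambda^{c_0c/\varepsilon})=O(\lambda^a)$, a contradiction. ∎

## G Proof of Theorem 6

Use the memory game in which Adam's first $d\ell$ bits are written into successive cells, after which the game loops forever. It has $O(\ell)$ nodes, and Eve always wins. Its CCMDP has an $\alpha$-safe policy and, for large $\ell$, has $O(\ell n^3)\le T^4$ states.

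Take a $(1+\varepsilon)\alpha$-safe policy with memory set $Z'$, and fix a sweep $t$ after the writing has ended. Every sweep contains $2J$ risky steps, so it is survived with probability $p_0=(1-q)^{2J}$ under any policy. Let $A_w$ be the event that sweep $t$ is survived and $\mathrm{dist}(R_t,\mathrm{Enc}(w))<d/2$. These events are disjoint, by the distance of the code.

For each $w$, apply Proposition 2 to the strategy of Adam that writes $w$. It gives a history from which $A_w$ has probability at least $7p_0/8$. Given that history, the future is a mixture of the laws started from pairs in $\mathcal S\times Z'$. So some pair gives $A_w$ probability at least $7p_0/8$.

No pair can do this for two different $w$, since the events are disjoint and have total probability at most $p_0$. Hence $|\mathcal S||Z'|\ge2^{d\ell}=n^d$. Since $T=(30d-2)n$, we get $|Z'|\ge T^{d-5}\ge T^{c/\varepsilon}$ for large $\ell$. ∎

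## H Proof of Theorem 7

Let $J=\lceil1/\varepsilon\rceil$, $T=J+1$ and $\mathcal A=[J]$. Failure is absorbing. The process first follows a path on which step $k\in\{0,\dots,J-1\}$ is survived with probability
$$\frac{1-\alpha(k+1)/J}{1-\alpha k/J}.$$
At time $J$ the agent chooses $j\in[J]$ and earns $J-j+1$. It then enters a path on which only step $T+j-1$ can fail, with probability $\alpha$, and which ends in a safe loop. All other rewards are zero. Away from the decision state, every action other than $1$ fails immediately, so only one history reaches that state.

Let $F$ be the distribution function of the chosen $j$. For $k\le J$, the window starting at time $k$ is survived with probability at most
$$(1-\alpha)\,\frac{1-\alpha F(k)}{1-\alpha k/J}.$$
The value is at most $\gamma^J(1-\alpha)\sum_{k=1}^JF(k)$. Both bounds are equalities if action $1$ is used elsewhere, and later windows then have risk at most $\alpha$.

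Thus $\alpha$-safety forces $F(k)\le k/J$, and the stationary policy with uniform $j$ is optimal. A $(1+\varepsilon)\alpha$-safe policy of value at least $V^\star_\alpha$ satisfies
$$F(k)-k/J\le\frac{\varepsilon}{1-\alpha}\le2\varepsilon,\qquad\sum_{k=1}^J\big(F(k)-k/J\big)\ge0.$$
Together these give $\sum_k|F(k)-k/J|\le4\varepsilon J$.

If the policy uses $d$ actions at the decision state, then $[J]$ splits into $p\le\min(d+1,J)$ intervals on which $F$ is constant. An interval with $l$ points contributes at least $(l^2-1)/(4J)$ to the last sum. By Cauchy–Schwarz, $J^2/p-p\le16\varepsilon J^2$. Hence $1/p\le16\varepsilon+1/J\le17\varepsilon$, and $d\ge1/(17\varepsilon)-1$. ∎
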